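# The Classification of Mixed Strategy Distributions by Equilibrium Selection in Population Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider populations of reinforcement learners who start from an arbitrary distribution over completely mixed strategies and evolve under the replicator continuity equations. Lahkar and Seymour gave examples in which such populations reach a different equilibrium from the one that the replicator dynamic predicts from their initial mean. We replace these examples by a complete classification. Fix the number of strategies: at least two for each player in asymmetric games, or at least three in symmetric games. For any two initial states, there are only two possibilities. Either one is obtained from the other by an explicit transformation built from positive stable random variables, and their means follow the same path at proportional speeds in every game. Or the two states converge to different strict Nash equilibria in a non-empty open set of games. At these sizes, therefore, any two distinct bounded densities select different equilibria in some game. The only heterogeneous states that the replicator dynamic never mispredicts consist of generalized arcsine laws with a common index.

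## 1 Introduction

This paper asks how much one must know about a population of learning agents in order to predict the equilibrium it will reach. The setting is that of Lahkar and Seymour (2008). Each agent carries a mixed strategy, meets randomly chosen opponents, and reinforces the actions she plays. In the continuous-time limit, the distribution of mixed strategies obeys the replicator continuity equations. An observer of aggregate play sees only the mean of this distribution.

If all agents start from the same mixed strategy, the mean follows the classical replicator dynamic. The main finding of Lahkar and Seymour is that this dynamic can mislead when agents differ. They construct 2 × 2 asymmetric games, with one homogeneous population and one made up of two types, in which the true dynamics and the replicator dynamic go from the same mean to opposite equilibria. They also show that this cannot happen in 2 × 2 symmetric games. Their examples leave open which distributions cause such failures. They also leave open whether some summary richer than the mean would suffice for prediction.

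We settle both questions for two-player games of every size other than the 2 × 2 symmetric one, assuming only that initial strategies are completely mixed. Say that a game *separates* two initial states if they converge in it to different strict equilibria. There is a one-parameter family of transformations that spread a distribution out in such a way that its mean is merely slowed down. Our main result, Proposition 3.2, is that this is the only obstacle to separation. Any two states not related in this way are separated by a non-empty open set of games. No strategies need to be added, and a separating game can be found among the strictly supermodular games in which the two players' payoffs are proportional.

Two consequences follow at these sizes. First, the replicator dynamic predicts the wrong strict equilibrium in some game for every heterogeneous state, apart from an explicit family of generalized arcsine laws. Second, a bounded density is determined by the list of equilibria it selects. No summary that loses any information about such a density can predict selection in all games.

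We also measure how common separation is between inequivalent states with the same mean. For asymmetric games of rank one, we obtain an exact selection threshold. For symmetric games, we consider a class of games whose mixed equilibrium lies within $\varepsilon$ of the initial mean. For almost every choice of the remaining payoff parameters, the separating fraction is asymptotic to a positive multiple of $\varepsilon^{r-2}$, where the integer $r\ge2$ is computed from the two distributions.

The closest earlier work is Lahkar and Seymour (2008, 2013). The later paper uses 3 × 3 coordination games to show that selection depends on the variance of the initial distribution. Hu, Leung, Leung and Soh (2020) derive continuity equations for a wider class of learners and illustrate the influence of the initial distribution numerically. Zusai (2018) studies failures of aggregation when agents differ in their payoffs. Golman and Page (2010) construct games in which two particular learning rules have almost disjoint basins of attraction. To our knowledge, the pairs of distributions that select the same equilibria have not been characterized before.

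Several of our tools are borrowed. The reduction to ordinary differential equations is due to Lahkar and Seymour (2008). It has the form of the score dynamics of Mertikopoulos and Sandholm (2016), and the use of Legendre transforms for such choice maps follows Hofbauer and Sandholm (2002). That positive stable noise rescales a logit choice rule is known in discrete choice theory (Cardell, 1997; Galichon, 2022), and this gives the easy direction of our classification. The conserved quantity in section 5 adapts the Hamiltonian of Lahkar and Seymour (2008, Appendix A.4); see also Hofbauer (1996). Our contribution is the converse direction and its quantitative form.

Section 2 recalls the model. Section 3 states the classification and derives its consequences. Sections 4 and 5 prove it for symmetric and asymmetric games respectively, and section 6 concludes. The local analysis needed in section 4 is carried out in the appendix.

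## 2 Replicator Continuity Equations and Equilibrium Selection

### 2.1 The Distributional Replicator Dynamics

Let $\Delta$ be the simplex in $\mathbb R^n$, with vertices $e_1,\dots,e_n$. Let $\mathbf 1$ be the vector of ones, and put $\mathbb R^n_0=\{z:\mathbf 1\cdot z=0\}$. A *distribution* is a Borel probability measure on $\operatorname{int}\Delta$. This covers all densities, and all mixtures of interior mass points.

In a symmetric game with $n\times n$ payoff matrix $U$, an *initial state* is a distribution $p$. In an asymmetric game with payoff matrices $U$ and $V$, of sizes $n_1\times n_2$ and $n_2\times n_1$, it is a pair of distributions $(p,q)$. We write $x_0,y_0$ for the initial means and $\langle x\rangle_t,\langle y\rangle_t$ for the means at time $t$.

Put $X_U(x,y)_i=x_i\{(Uy)_i-x\cdot Uy\}$. The replicator continuity equations are

$$\frac{\partial p_t}{\partial t}+\nabla\cdot[p_t\,X_U(x,\langle y\rangle_t)]=0,\qquad \frac{\partial q_t}{\partial t}+\nabla\cdot[q_t\,X_V(y,\langle x\rangle_t)]=0. \tag{1}$$

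In the symmetric case there is only the first equation, with $\langle y\rangle_t=\langle x\rangle_t$.

For $C\in\mathbb R^n$, write $\xi e^C$ for the vector with entries $\xi_ie^{C_i}$, and define

$$\Phi_p(C)=\int\ln(\xi\cdot e^C)\,p(d\xi),\qquad Q_p(C)=\nabla\Phi_p(C)=\int\frac{\xi e^C}{\xi\cdot e^C}\,p(d\xi). \tag{2}$$

Lahkar and Seymour (2008, sections 6 and 7) solve (1) as follows. The distribution $p_t$ is the image of $p$ under $\xi\mapsto\xi e^{C(t)}/(\xi\cdot e^{C(t)})$, so that $\langle x\rangle_t=Q_p(C(t))$. The same holds for $q_t$ with a vector $D(t)$. These vectors, which we call *scores*, solve the Distributional Replicator dynamics

$$\dot C=UQ_q(D),\qquad \dot D=VQ_p(C),\qquad C(0)=0,\quad D(0)=0, \tag{3}$$

or, in the symmetric case,

$$\dot C=UQ_p(C),\qquad C(0)=0. \tag{4}$$

For measures without a density, we take this as the definition of the solution. When the initial distributions are the mass points $\delta_{x_0}$ and $\delta_{y_0}$, the means solve the classical replicator dynamic.

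**Lemma 2.1** *Let $p$ be a distribution.*

1. *$\Phi_p$ is real analytic on $\mathbb R^n$, its gradient takes values in $\operatorname{int}\Delta$, and its Hessian is positive definite on $\mathbb R^n_0$.*
2. *$Q_p(C)\to e_i$ as $\min_{j\ne i}(C_i-C_j)\to\infty$.*
3. *$Q_p$ determines $p$.*

*Proof.* On the complex domain $\max_j|\operatorname{Im}C_j|<\pi/4$, the real part of $\xi\cdot e^C$ is at least $2^{-1/2}\min_je^{\operatorname{Re}C_j}$. Its logarithm is therefore holomorphic and locally bounded, uniformly in $\xi$. This gives analyticity and justifies differentiation under the integral.

The number $v\cdot\nabla^2\Phi_p(C)v$ is the $p$-average of the variance of the entries of $v$ under the completely mixed strategy $\xi e^C/(\xi\cdot e^C)$. It is positive unless $v$ is a multiple of $\mathbf 1$. This proves part 1. Part 2 follows by dominated convergence.

Since $\Phi_p(0)=0$, the map $Q_p$ determines $\Phi_p$. Putting $w_i=e^{C_i}-1$, we have for small $C$

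$$\Phi_p(C)=\sum_{l\ge1}\frac{(-1)^{l-1}}{l}\int(\xi\cdot w)^l\,p(d\xi). \tag{5}$$

Thus $\Phi_p$ determines all moments of $p$, and these determine a measure with bounded support. ∎

Recovering moments from derivatives is a familiar device for mixed logit models (Fox, Kim, Ryan and Bajari, 2012). Note also that $\Phi_p(C+c\mathbf 1)=\Phi_p(C)+c$, so only differences of scores matter.

### 2.2 Separating games

An initial state *selects* a strict Nash equilibrium if its means converge to that equilibrium. Since strict equilibria are pure, the distributions then converge weakly to mass points. A game *separates* two initial states if they select different strict equilibria in it.

**Lemma 2.2** *The games that separate two given initial states form an open set.*

*Proof.* Suppose that $p$ selects the strict equilibrium $e_i$ of a symmetric game $U$. There are a neighbourhood $O$ of $e_i$ and a number $\delta>0$ such that, in all games near $U$, strategy $i$ earns at least $\delta$ more than every other strategy against each point of $O$. By Lemma 2.1, $Q_p$ maps the open region $\{C:\min_{j\ne i}(C_i-C_j)>L\}$ into $O$ if $L$ is large.

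Inside this region, every difference $C_i-C_j$ grows at rate at least $\delta$. Any trajectory that enters the region therefore selects $e_i$. The trajectory for $U$ enters it, because its mean eventually stays in $O$. By continuous dependence on parameters, so do the trajectories for nearby games. For asymmetric games, use the product of two such regions. Applying this to both initial states proves the lemma. ∎

A payoff matrix is *strictly supermodular* if $u_{i+1,j+1}-u_{i+1,j}-u_{i,j+1}+u_{ij}>0$ for all $i,j$. We use the term *partnership game* for a symmetric game with $U=U^T$, and for an asymmetric game with $V=\lambda U^T$ and $\lambda>0$. The latter are rescaled partnership games in the sense of Hofbauer and Sigmund (1998).

## 3 The Classification of Initial States

### 3.1 Equivalent states

For $0<\alpha\le1$, let $Z_1,\dots,Z_n$ be independent positive stable random variables, with $\mathbb E e^{-sZ_i}=e^{-s^\alpha}$ (Feller, 1971, section XIII.6). For $\alpha=1$ they equal 1. Let $\xi$ have distribution $p$ and be independent of them. Define $S_\alpha p$ to be the distribution of

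$$\left(\frac{\xi_i^{1/\alpha}Z_i}{\sum_j\xi_j^{1/\alpha}Z_j}\right)_{i=1,\dots,n}. \tag{6}$$

Two initial states are *equivalent* if one is obtained from the other by applying $S_\alpha$ for some $\alpha\in(0,1]$. In the asymmetric case, the same $\alpha$ must be applied to both populations. Throughout, a tilde marks objects belonging to the second of two initial states.

**Lemma 3.1** *We have $Q_{S_\alpha p}(C)=Q_p(\alpha C)$. Two initial states are equivalent if and only if there is $\gamma>0$ such that*

$$Q_{\tilde p}(C)=Q_p(\gamma C)\quad\text{and, in the asymmetric case,}\quad Q_{\tilde q}(D)=Q_q(\gamma D). \tag{7}$$

*If (7) holds, then in every game the means of the second state at time $t$ equal those of the first at time $\gamma t$.*

*Proof.* For positive numbers $c_j$,

$$\mathbb E\frac{c_iZ_i}{\sum_jc_jZ_j}=\int_0^\infty\mathbb E\left[c_iZ_ie^{-s\sum_jc_jZ_j}\right]ds=\int_0^\infty\alpha c_i^\alpha s^{\alpha-1}e^{-s^\alpha\sum_jc_j^\alpha}\,ds=\frac{c_i^\alpha}{\sum_jc_j^\alpha}.$$

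Taking $c_j=\xi_j^{1/\alpha}e^{C_j}$ and integrating over $\xi$ proves the first assertion. So equivalent states satisfy (7).

Conversely, suppose that (7) holds. After exchanging the states if necessary, $\gamma\le1$. Part 3 of Lemma 2.1 then gives $\tilde p=S_\gamma p$, and likewise $\tilde q=S_\gamma q$.

Finally, under (7) the functions $C(\gamma t)/\gamma$ and $D(\gamma t)/\gamma$ solve the score equations of the second state. This proves the last assertion. ∎

### 3.2 The main result

**Proposition 3.2** *Consider symmetric games with a fixed number $n\ge3$ of strategies, or asymmetric games with fixed numbers $n_1,n_2\ge2$ of strategies. For any two initial states, the following statements are equivalent.*

1. *The two states are equivalent.*
2. *There is $\gamma>0$ such that, in every game, the means of the second state at time $t$ equal those of the first at time $\gamma t$.*
3. *No game separates the two states.*
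4. *No strictly supermodular partnership game separates the two states.*

*When these statements fail, the separating games form a non-empty open set in the space of all games of the given size.*

*Proof.* Lemma 3.1 shows that 1 implies 2. Clearly 2 implies 3, and 3 implies 4. That 4 implies 1 is proved in section 4 for symmetric games and in section 5 for asymmetric games. Openness is Lemma 2.2. ∎

The restriction $n\ge3$ is necessary. In a 2 × 2 symmetric game with two strict equilibria, selection depends only on the initial mean (Lahkar and Seymour, 2008, Proposition 8.2).

For $\alpha<1$, the distribution $S_\alpha\delta_{x_0}$ is the *generalized arcsine law* with index $\alpha$ and mean $x_0$. These laws arise in the theory of occupation times (Lamperti, 1958; Barlow, Pitman and Yor, 1989). With two strategies, index $\frac12$ and mean $(\frac12,\frac12)$, the density is $1/(\pi\sqrt{x(1-x)})$.

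**Corollary 3.3** *Let the numbers of strategies be as in Proposition 3.2.*

1. *Suppose that an initial state is homogeneous ($\alpha=1$), or consists of generalized arcsine laws with a common index $\alpha$. Then its means follow the replicator dynamic at speed $\alpha$ in every game. For every other initial state, there is a non-empty open set of games in which that state and the replicator dynamic started from its means select different strict equilibria.*
2. *Suppose that each of $p$ and $\tilde p$ has a bounded density or has compact support in $\operatorname{int}\Delta$. In the asymmetric case, let $q$ and $\tilde q$ be arbitrary. Then the two initial states are either identical or separated by a non-empty open set of games.*

*Proof.* Let $\alpha<1$. For $0<\beta<\alpha$ we have $\mathbb EZ_2^\beta=\Gamma(1-\beta/\alpha)/\Gamma(1-\beta)$ (Galichon, 2022, equation (3)), and so $\mathbb EZ_2^\alpha=\infty$. From (6) and independence,

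$$\int x_1^{-\alpha}\,(S_\alpha p)(dx)\ \ge\ \mathbb E\left[\frac{\xi_2}{\xi_1}Z_1^{-\alpha}\right]\mathbb EZ_2^\alpha=\infty .$$

The integral of $x_1^{-\alpha}$ is finite for bounded densities and for distributions with compact support in $\operatorname{int}\Delta$. None of these, and in particular no mass point, lies in the range of $S_\alpha$. Both parts now follow from Proposition 3.2 and Lemma 3.1. ∎

## 4 Symmetric Games

In this section $n\ge3$. We show that any two inequivalent distributions are separated by a strictly supermodular partnership game.

### 4.1 A class of games

The vectors $d_i=e_{i+1}-e_i$, for $1\le i<n$, form a basis of $\mathbb R^n_0$. Let $\mathcal M$ be the set of symmetric linear maps $M$ of $\mathbb R^n_0$ that have one positive and $n-2$ negative eigenvalues, and satisfy $d_i\cdot Md_j>0$ for all $i,j$. This set is open in the space of symmetric maps. If $v\in\mathbb R^n_0$ has strictly increasing entries, then $vv^T-\delta\,\mathrm{Id}\in\mathcal M$ for all small $\delta>0$.

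For $M\in\mathcal M$, the set $\{z:z\cdot Mz>0\}$ consists of two opposite open convex cones. Two of its elements $z,z'$ lie in the same cone exactly when $z\cdot Mz'>0$. Hence all the $d_i$ lie in one cone, which we call $K$. Writing $\|z\|_M=\sqrt{z\cdot Mz}$, we have the reverse Cauchy–Schwarz inequality

$$z\cdot Mz'\ge\|z\|_M\|z'\|_M,\qquad z,z'\in K. \tag{8}$$

For $a\in\operatorname{int}\Delta$, define the game $U(M,a)$ by

$$u_{ij}=(e_i-a)\cdot M(e_j-a). \tag{9}$$

This is a strictly supermodular partnership game, and $(Ux)_i-(Ux)_j=(e_i-e_j)\cdot M(x-a)$. Thus $a$ is a mixed equilibrium. Both $e_n-a$ and $a-e_1$ are positive combinations of the $d_i$, so $e_n$ and $e_1$ are strict equilibria. With scores projected onto $\mathbb R^n_0$, equation (4) becomes

$$\dot C=M(Q_p(C)-a),\qquad C(0)=0. \tag{10}$$

The next lemma says that a bounded trajectory marks the boundary between the two strict equilibria.

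**Lemma 4.1** *Suppose that the solution of (10) is bounded for $t\ge0$ in the game $U(M,a^*)$. Then in $U(M,a)$, the distribution $p$ selects $e_n$ if $a^*-a\in K$, and selects $e_1$ if $a-a^*\in K$.*

*Proof.* Let $C^*$ and $C$ be the two solutions, and suppose that $w=a^*-a\in K$. The function $\zeta=M^{-1}(C-C^*)$ satisfies

$$\dot\zeta=Q_p(C)-Q_p(C^*)+w,\qquad \zeta(0)=0.$$

Hence $\zeta(t)=tw+o(t)$ lies in $K$ for small $t>0$. As long as $\zeta\in K$, the convexity of $\Phi_p$ and (8) give

$$\frac{d}{dt}\tfrac12\|\zeta\|_M^2=(C-C^*)\cdot(Q_p(C)-Q_p(C^*))+\zeta\cdot Mw\ \ge\ \|\zeta\|_M\|w\|_M .$$

Thus $\|\zeta(t)\|_M\ge t\|w\|_M$, and $\zeta$ never reaches the boundary of $K$. By (8) again,

$$d_i\cdot(C-C^*)=d_i\cdot M\zeta\ \ge\ t\,\|d_i\|_M\|w\|_M .$$

Since $C^*$ is bounded, $C_{i+1}-C_i\to\infty$ for every $i$. By Lemma 2.1, the mean converges to $e_n$. If $-w\in K$, the same argument applied to $-\zeta$ gives $C_{i+1}-C_i\to-\infty$. ∎

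**Corollary 4.2** *Distributions with different means are separated by some game $U(M,a)$.*

*Proof.* Choose $v\in\mathbb R^n_0$ with strictly increasing entries and $v\cdot(x_0-\tilde x_0)\ne0$. For $M=vv^T-\delta\,\mathrm{Id}$ with $\delta$ small, $x_0-\tilde x_0$ lies in $K$ or $-K$. The scores of $p$ remain zero in $U(M,x_0)$, and those of $\tilde p$ remain zero in $U(M,\tilde x_0)$. Apply Lemma 4.1 to each distribution, with $a=(x_0+\tilde x_0)/2$. ∎

### 4.2 Distributions with a common mean

Now let $p$ and $\tilde p$ be inequivalent distributions with the same mean $x_0$. We attach to them an integer $r\ge2$, their *order of contact*.

Let $G$ and $\tilde G$ be the Hessians of $\Phi_p$ and $\Phi_{\tilde p}$ at $0$, regarded as maps of $\mathbb R^n_0$. If they are not proportional, set $r=2$.

Otherwise $\tilde G=\gamma G$ for some $\gamma>0$. In this case we replace $\Phi_{\tilde p}(C)$ by $\gamma\Phi_{\tilde p}(C/\gamma)$. This changes only the speed of the mean, preserves parts 1 and 2 of Lemma 2.1, and makes the two Hessians equal. Introduce on $\mathbb R^n_0$ the normalized coordinates

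$$c=G^{1/2}C,\qquad z=G^{-1/2}(Q_p(C)-x_0). \tag{11}$$

Then $z=\nabla\Psi(c)$, where

$$\Psi(c)=\Phi_p(G^{-1/2}c)-x_0\cdot G^{-1/2}c=\tfrac12|c|^2+O(|c|^3).$$

Near $0$, the Legendre transform $h$ of $\Psi$ is analytic, with $c=\nabla h(z)$ and $h(z)=\frac12|z|^2+O(|z|^3)$. Define $\tilde h$ in the same way.

Write $\operatorname{ord}$ for the order of vanishing at $0$, and let $k=\operatorname{ord}(\tilde h-h)\ge3$. This is finite: otherwise analyticity would give (7), and the distributions would be equivalent. Call a polynomial *radial* if it is a polynomial in $|z|^2$.

**Lemma 4.3** *Some homogeneous term of the Taylor series of $h$ is not radial.*

*Proof.* Otherwise $h$ is invariant near $0$ under the orthogonal group of $\mathbb R^n_0$. Then so is $\Psi$, first near $0$ and then everywhere by analyticity. The closed convex hull of the range of $\nabla\Psi$ is therefore a ball. By Lemma 2.1, this hull is the simplex $G^{-1/2}(\Delta-x_0)$. Its dimension is $n-1\ge2$, so it is not a ball. ∎

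Let $H$ be the non-radial term of $h$ of lowest degree, and let $m\ge3$ be that degree. We define

$$r=\min\Big\{k+m-2,\ \sup_f\ \operatorname{ord}(\tilde h-f\circ h)\Big\}, \tag{12}$$

where $f$ ranges over real polynomials in one variable. Thus $k\le r\le k+m-2$.

The two entries in (12) reflect two mechanisms. A non-radial difference between $h$ and $\tilde h$ moves the boundary between the two equilibria directly. A radial difference does not move it at leading order, and becomes visible only through its interaction with $H$.

**Proposition 4.4** *Let $n\ge3$, and let $p,\tilde p$ be inequivalent distributions with common mean $x_0$ and order of contact $r$. Put $B_\varepsilon=\{a\in\Delta:|a-x_0|<\varepsilon\}$. For Lebesgue almost every $M\in\mathcal M$, there is $\chi(M)>0$ such that, as $\varepsilon\to0$,*

$$\frac{\operatorname{vol}\{a\in B_\varepsilon:\ U(M,a)\text{ separates }p\text{ and }\tilde p\}}{\operatorname{vol}B_\varepsilon}=(\chi(M)+o(1))\,\varepsilon^{r-2}. \tag{13}$$

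The proof occupies the appendix. Together, Corollary 4.2 and Proposition 4.4 complete the proof of Proposition 3.2 for symmetric games.

### 4.3 Examples

Take $\tilde p=\delta_{x_0}$, so that (13) is the fraction of games in which the replicator dynamic predicts the wrong strict equilibrium. We have

$$\tilde G=\operatorname{diag}(x_0)-x_0x_0^T,\qquad G=\tilde G-\operatorname{Cov}(p).$$

Unless the covariance matrix of $p$ is a multiple of $\tilde G$, we have $r=2$, and this fraction tends to a positive limit.

For the Dirichlet distribution with parameter vector $\nu x_0$, we do have proportionality: $G=\alpha\tilde G$ with $\alpha=\nu/(\nu+1)$. In a direction $v$ with $x_0\cdot v=0$, the third derivatives at $0$ of $\Phi_p(C)$ and of $\alpha^{-1}\Phi_{\tilde p}(\alpha C)$ are respectively

$$\frac{\nu^2}{(\nu+1)(\nu+2)}\sum_ix_{0,i}v_i^3\qquad\text{and}\qquad\frac{\nu^2}{(\nu+1)^2}\sum_ix_{0,i}v_i^3 .$$

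These differ for $v=e_i-x_{0,i}\mathbf 1$ whenever $x_{0,i}\ne\frac12$. Hence $k=3$. A non-zero cubic form is never radial, so $r=3$. For every Dirichlet distribution, including the uniform one, the fraction in (13) therefore has exact order $\varepsilon$.

## 5 Asymmetric Games

### 5.1 A class of games

Call a vector *admissible* if its entries are strictly increasing, the first being negative and the last positive. For admissible $v\in\mathbb R^{n_1}$ and $w\in\mathbb R^{n_2}$, and for $\lambda>0$, consider the game

$$U=vw^T,\qquad V=\lambda wv^T. \tag{14}$$

This is a strictly supermodular partnership game. The strategy pairs $(1,1)$ and $(n_1,n_2)$ are strict equilibria, which we call *low* and *high*.

Put $\phi(A)=\Phi_p(Av)$ and $\psi(B)=\Phi_q(Bw)$. The solution of (3) is $C=Av$, $D=Bw$, where

$$\dot A=\psi'(B),\qquad\dot B=\lambda\phi'(A),\qquad A(0)=B(0)=0. \tag{15}$$

By Lemma 2.1, $\phi''>0$, and $\phi'$ increases from $v_1<0$ to $v_{n_1}>0$. So $\phi$ has a unique minimizer $\bar A$. Likewise, $\psi$ has a unique minimizer $\bar B$. Define

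$$I_p(v)=-\min_A\Phi_p(Av),\qquad I_q(w)=-\min_B\Phi_q(Bw). \tag{16}$$

Since $\phi(0)=0$ and $\phi'(0)=v\cdot x_0$, we have $I_p(v)>0$ whenever $v\cdot x_0\ne0$. The same applies to $I_q$.

**Proposition 5.1** *Consider the game (14).*

1. *If $v\cdot x_0>0$ and $w\cdot y_0>0$, then $(p,q)$ selects the high equilibrium.*
2. *If $v\cdot x_0<0<w\cdot y_0$, then $(p,q)$ selects the high equilibrium when $\lambda<I_q(w)/I_p(v)$, and the low equilibrium when $\lambda>I_q(w)/I_p(v)$.*

*Proof.* In part 1, both velocities in (15) are initially positive. Since $\phi'$ and $\psi'$ are increasing, $A$ and $B$ grow at least linearly, and Lemma 2.1 applies.

In part 2, we have $\bar B<0<\bar A$. Differentiation shows that $\psi(B)-\lambda\phi(A)$ is constant along (15), and its value is zero.

If $\lambda I_p(v)<I_q(w)$, then

$$\psi(B)=\lambda\phi(A)\ge-\lambda I_p(v)>\psi(\bar B).$$

So $B$ stays above $\bar B$ and bounded away from it, and $\dot A$ has a positive lower bound. Hence $A\to\infty$. Then $\dot B\to\lambda v_{n_1}>0$, and $B\to\infty$.

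If $\lambda I_p(v)>I_q(w)$, then $\phi(A)\ge-I_q(w)/\lambda>\phi(\bar A)$. So $A$ stays below $\bar A$ and bounded away from it. Hence $B\to-\infty$, and then $A\to-\infty$. ∎

### 5.2 Recovering the initial state

Let $\mathcal V$ be the set of admissible $v$ with $v\cdot x_0<0$, and let $\mathcal W$ be the set of admissible $w$ with $w\cdot y_0>0$. Both sets are non-empty, open and convex.

**Proposition 5.2** *Let $n_1,n_2\ge2$. Any two inequivalent initial states are separated by a game of the form (14). If they have the same means, then the thresholds $I_q(w)/I_p(v)$ and $I_{\tilde q}(w)/I_{\tilde p}(v)$ differ for almost every $(v,w)\in\mathcal V\times\mathcal W$, and every $\lambda$ strictly between them gives a separating game.*

*Proof.* Suppose first that $x_0\ne\tilde x_0$. Choose a strictly increasing $v$ with $v\cdot x_0\ne v\cdot\tilde x_0$, and subtract a multiple of $\mathbf 1$ so that these two numbers have opposite signs. Then $v$ is admissible, and we may label the states so that $v\cdot x_0<0<v\cdot\tilde x_0$.

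Choose an admissible $w$ whose first entry is close to zero and whose other entries are positive, so that $w\cdot y_0>0$ and $w\cdot\tilde y_0>0$. By Proposition 5.1, the game separates the states for large $\lambda$. The family (14) is unchanged when the players exchange roles, so this also covers $y_0\ne\tilde y_0$.

Now let the means agree. By the implicit function theorem, both thresholds are analytic on the connected set $\mathcal V\times\mathcal W$. In view of Proposition 5.1, it suffices to show that they are not identical.

Suppose that they are. Then $I_p(v)/I_{\tilde p}(v)=I_q(w)/I_{\tilde q}(w)$ for all $v\in\mathcal V$ and $w\in\mathcal W$. So both sides equal a constant $\gamma>0$.

Fix $v\in\mathcal V$. For $v\cdot x_0<c<v_{n_1}$, the vector $v-c\mathbf 1$ lies in $\mathcal V$, and

$$I_p(v-c\mathbf 1)=\max_A\{cA-\phi(A)\}.$$

For $A>0$, the slope $\phi'(A)$ lies in this range of $c$. Convex duality therefore gives

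$$\Phi_p(Av)=\max_{v\cdot x_0<c<v_{n_1}}\{cA-I_p(v-c\mathbf 1)\},\qquad A>0. \tag{17}$$

The same formula holds for $\tilde p$, and $I_{\tilde p}=I_p/\gamma$. Comparing (17) for $\tilde p$ at $A=1$ with (17) for $p$ at $A=\gamma$, we obtain

$$\Phi_{\tilde p}(v)=\gamma^{-1}\Phi_p(\gamma v).$$

This identity holds on the open set $\mathcal V$, and hence everywhere by analyticity.

The same argument, with $w_1<c<w\cdot y_0$ and $B<0$, gives $\Phi_{\tilde q}(D)=\gamma^{-1}\Phi_q(\gamma D)$ on $-\mathcal W$, and hence everywhere. Thus (7) holds, contrary to inequivalence. ∎

This completes the proof of Proposition 3.2.

### 5.3 Application: 2 × 2 games

Identify a mixed strategy with the probability of the higher strategy. Up to the time scale, the dynamics of a 2 × 2 coordination game with mixed equilibrium $(\bar x,\bar y)$ are those of (14) with $v=(-\bar x,1-\bar x)$ and $w=(-\bar y,1-\bar y)$. In the notation of Lahkar and Seymour (2008), $\lambda=\lambda_V/\lambda_U$.

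Let $q=\delta_{y_0}$, and let $p$ be any distribution other than a mass point. Suppose that $x_0<\bar x$ and $y_0>\bar y$. Jensen's inequality gives $I_p(v)>I_{\delta_{x_0}}(v)$. The replicator dynamic therefore selects the high equilibrium, and the true dynamics the low one, throughout the interval

$$\frac{I_q(w)}{I_p(v)}<\lambda<\frac{I_q(w)}{I_{\delta_{x_0}}(v)}.$$

The examples of Lahkar and Seymour are the case in which $p$ has two atoms. For the parameters of their Figure 2, the interval is approximately $(0.71,\,1.01)$, and their value of $\lambda$ is $5/6$.

## 6 Discussion and Conclusion

Outside 2 × 2 symmetric games, the long-run outcomes of reinforcement learning reveal as much as the entire path of aggregate play, apart from its speed. Two populations that never select different strict equilibria must trace the same mean path in every game. Because separating games form an open set, a game drawn from any distribution with full support separates two inequivalent states with positive probability.

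Sections 4 and 5 derive (7) using only parts 1 and 2 of Lemma 2.1. They therefore apply to the score dynamics (3) and (4) for any choice maps with those two properties, whether or not these come from distributions of mixed strategies. Within this class, and at the sizes covered by Proposition 3.2, equilibrium selection determines the choice maps up to a common rescaling of scores.

Three limits of the analysis should be kept in mind. The results concern the continuity equations, and make no claim about finite populations or positive step sizes. The frequency formula (13) is local, and applies to the games (9). Finally, initial strategies are assumed to be completely mixed. If a positive mass of agents never uses some strategy, the mean cannot converge to that strategy even when it is strictly dominant, so a different notion of selection would be needed.

## A Appendix

We prove Proposition 4.4. Throughout, $p$ and $\tilde p$ are inequivalent and have the common mean $x_0$.

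### A.1 The set $\mathcal M$ is connected

Identify $M$ with the symmetric matrix $W=(d_i\cdot Md_j)$ of size $n-1$. Then $\mathcal M$ consists of the matrices with positive entries that are negative definite on $(W\mathbf 1)^\perp$.

For a positive vector $\varpi$, the members of $\mathcal M$ with $W\mathbf 1=\varpi$ form a convex set. This set is non-empty, since for small $\delta>0$ it contains

$$\frac{\varpi\varpi^T}{\mathbf 1\cdot\varpi}-\delta\Big(\mathrm{Id}-\frac{\mathbf 1\mathbf 1^T}{n-1}\Big).$$

Thus the open map $W\mapsto W\mathbf 1$ takes $\mathcal M$ onto the positive orthant with connected fibres, and $\mathcal M$ is connected. Consequently, a real analytic function on $\mathcal M$ that is non-zero somewhere is non-zero almost everywhere.

### A.2 The selection threshold

We use the coordinates (11). These and the function $h$ are defined for each distribution separately, whether or not $G$ and $\tilde G$ are proportional. Put $\hat M=G^{1/2}MG^{1/2}$, and introduce the following notation.

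- $\mu$ is the positive eigenvalue of $\hat M$.
- $u$ is the corresponding unit eigenvector, with its sign chosen so that $G^{1/2}u\in K$.
- $E=u^\perp$, and $N$ is the positive definite restriction of $-\hat M$ to $E$.

Write $z=y+su$ and $G^{-1/2}(a-x_0)=b+\sigma u$, with $y,b\in E$. Let $c_E$ and $c_u$ be the components of $c$. Equation (10) becomes

$$\dot c_E=-N(y-b),\qquad\dot c_u=\mu(s-\sigma),\qquad c(0)=0. \tag{18}$$

Near $0$ we have $c=z+\nabla g(z)$, where $g=h-\frac12|z|^2=O(|z|^3)$.

We find a bounded solution by the Lyapunov–Perron method. On bounded continuous functions on $[0,\infty)$, with the supremum norm $\|\cdot\|$, define the bounded linear maps

$$\begin{aligned}
\ell F&=\int_0^\infty\mu e^{-\mu\tau}F(\tau)\,d\tau,\\
(\mathcal AF)(t)&=\int_0^tNe^{-N(t-\tau)}F(\tau)\,d\tau-F(t),\\
(\mathcal BF)(t)&=\ell[F(t+\cdot)]-\ell F-F(t).
\end{aligned}$$

Here $\mathcal A$ acts on $E$-valued functions, while $\ell$ and $\mathcal B$ act on scalar ones. With $Y(t)=(\mathrm{Id}-e^{-Nt})b$, consider the system

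$$y=Y+\mathcal A[\nabla_Eg(z)],\qquad s=\mathcal B[\partial_ug(z)], \tag{19}$$

and set

$$\sigma(M,b)=-\ell[\partial_ug(z)]. \tag{20}$$

The map $z\mapsto\nabla g\circ z$ is analytic near the zero function, and its derivative there vanishes. Since $\mu$ is simple, $\mu$, $u$ and the projection onto $E$ depend analytically on $M$. So do $\ell$, $\mathcal A$, $\mathcal B$ and $Y$, when composed with the projections, because their kernels extend to nearby complex $M$ with uniform exponential decay.

We apply the analytic implicit function theorem (Deimling, 1985, section 15). It states that the zeros of an analytic map between Banach spaces form an analytic graph near any zero at which the derivative in the unknown is invertible. Hence (19) has a unique small solution for small $b$, with

$$z=Y+O(|b|^2),\qquad\sigma(M,b)=O(|b|^2). \tag{21}$$

Moreover, $\sigma(M,\beta-(u\cdot\beta)u)$ is analytic in $(M,\beta)$ near $\mathcal M\times\{0\}$, where $\beta\in\mathbb R^n_0$.

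For this solution, $c=z+\nabla g(z)$ has components

$$c_E(t)=Y(t)+\int_0^tNe^{-N(t-\tau)}\nabla_Eg(z(\tau))\,d\tau,\qquad c_u(t)=\ell[\partial_ug(z(t+\cdot))]+\sigma(M,b).$$

Both vanish at $t=0$, and differentiation shows that they solve (18) with $\sigma=\sigma(M,b)$. The score trajectory for this value of $\sigma$ is therefore bounded. Lemma 4.1 now gives, for $a$ near $x_0$:

$$p\text{ selects }e_n\text{ if }\sigma<\sigma(M,b),\qquad p\text{ selects }e_1\text{ if }\sigma>\sigma(M,b). \tag{22}$$

At equality, it selects no strict equilibrium.

### A.3 Proof of Proposition 4.4 when $r=2$

The vector $u_G=G^{1/2}u$ is the eigenvector of $GM$ in $K$ for its positive eigenvalue, and $u_G\cdot M(a-x_0)=\mu\sigma$. By (21) and (22), outside a fraction $O(\varepsilon)$ of $B_\varepsilon$, the equilibrium selected by $p$ is decided by the sign of $Mu_G\cdot(a-x_0)$. The same holds for $\tilde p$ with $u_{\tilde G}$.

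The fraction in (13) therefore tends to the angle between $Mu_G$ and $Mu_{\tilde G}$, divided by $\pi$. This is positive unless $u_G$ and $u_{\tilde G}$ are parallel. Both vectors are analytic in $M$, so by A.1 it suffices to find one $M$ for which they are not parallel.

Since $G^{-1}\tilde G$ is not scalar, its eigenvectors do not fill an open set. Hence some strictly increasing $v\in\mathbb R^n_0$ has $Gv$ and $\tilde Gv$ not parallel. For $M=vv^T-\delta\,\mathrm{Id}$, the directions of $u_G$ and $u_{\tilde G}$ tend to those of $Gv$ and $\tilde Gv$ as $\delta\to0$. A small $\delta$ gives the required $M$. ∎

### A.4 Comparison of the two thresholds when $r\ge3$

Now $G=\tilde G$ after normalization, so $u$, $N$, $\mu$ and $Y$ are the same for both distributions.

We first unpack (12). The lowest term of a non-zero polynomial in $h$ is radial, and every non-zero radial homogeneous polynomial is such a lowest term. Hence there are a polynomial $f$, a number $\kappa$ and a homogeneous polynomial $R$ of degree $r$ such that

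$$\tilde h=f(h)+R+O(|z|^{r+1}), \tag{23}$$

and one of the following cases holds.

- *Case I.* The lowest term of $\tilde h-h$ is not radial. Then $r=k$, $f(t)=t$, $\kappa=0$, and $R$ is that term.
- *Case II.* The lowest term of $\tilde h-h$ is $\kappa|z|^k/k$, with $\kappa\ne0$ and $k$ even. Then $r>k$, and $f(t)=t+(\kappa/k)(2t)^{k/2}+O(t^{k/2+1})$.

If $r<k+m-2$, then $R$ is not radial, since otherwise it could be absorbed into $f(h)$. If $r=k+m-2$, we are in Case II.

Fix $M$ and put $\rho=|b|$. All estimates below are uniform in $t\ge0$ and in the direction of $b$. Let $z$ and $\tilde z$ be the solutions of (19) for $h$ and $\tilde h$, and put $\delta y=\tilde y-y$ and $\delta s=\tilde s-s$. Let $H_u$ and $R_u$ be the restrictions of $\partial_uH$ and $\partial_uR$ to $E$.

*Step 1: the size of $s$.* The derivative of a radial polynomial in the direction $u$ vanishes on $E$. Hence

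$$\partial_ug(y)=H_u(y)+O(|y|^m),\qquad y\in E. \tag{24}$$

Since $\nabla^2g=O(|z|)$, (21) and (24) give

$$\partial_ug(z)=H_u(Y)+O(\rho^m+\rho\|s\|).$$

The second equation of (19) then yields

$$\|s\|=O(\rho^{m-1}),\qquad\partial_uh(z)=s+\partial_ug(z)=(\mathcal B+\mathrm{Id})[H_u(Y)]+O(\rho^m). \tag{25}$$

*Step 2: the difference of the trajectories.* We have

$$\nabla\tilde g(\tilde z)-\nabla g(z)=\nabla(\tilde h-h)(\tilde z)+[\nabla g(\tilde z)-\nabla g(z)]. \tag{26}$$

The first term on the right is $O(\rho^{k-1})$, and the bracket is $O(\rho\|\tilde z-z\|)$. Subtracting the two copies of (19) gives $\|\tilde z-z\|=O(\rho^{k-1})$. In Case II it also gives

$$\delta y=\kappa\,\mathcal A\big[|Y|^{k-2}Y\big]+O(\rho^k). \tag{27}$$

*Step 3: the component of (26) along $u$.* Call this component $\Gamma$. We treat the bracket first. Changing $s$ to $\tilde s$, with $\tilde y$ fixed, changes $\partial_ug$ by $O(\rho\|\delta s\|)$. On the segment from $y+su$ to $\tilde y+su$, equations (21), (24) and (25) give

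$$\nabla_E\partial_ug=\nabla H_u(Y)+O(\rho^{m-1}).$$

Here we have differentiated the Taylor expansion (24) along $E$. Therefore

$$\partial_ug(\tilde z)-\partial_ug(z)=\nabla H_u(Y)\cdot\delta y+O(\rho^{k+m-2}+\rho\|\delta s\|). \tag{28}$$

The main term here is $O(\rho^{k+m-3})$, which is $O(\rho^m)$ because $k\ge3$. Combining (25) and (28), we obtain

$$\partial_uh(\tilde z)=(\mathcal B+\mathrm{Id})[H_u(Y)]+O(\rho^m+\|\delta s\|).$$

For the first term on the right of (26), differentiating (23) gives

$$\partial_u(\tilde h-h)(\tilde z)=\big(f'(h(\tilde z))-1\big)\,\partial_uh(\tilde z)+R_u(Y)+O(\rho^r).$$

In both cases, $f'(h(\tilde z))-1=\kappa|Y|^{k-2}+O(\rho^{k-1})$. Adding (28) and using $r\le k+m-2$, we find

$$\Gamma=R_u(Y)+\kappa|Y|^{k-2}(\mathcal B+\mathrm{Id})[H_u(Y)]+\nabla H_u(Y)\cdot\delta y+O(\rho^r+\rho\|\delta s\|). \tag{29}$$

*Step 4: the difference of the thresholds.* The first term in (29) is $O(\rho^{r-1})$. The next two are $O(\rho^{k+m-3})$, and hence also $O(\rho^{r-1})$. Since $\delta s=\mathcal B\Gamma$, it follows that $\|\delta s\|=O(\rho^{r-1})$. The error in (29) is therefore $O(\rho^r)$. By (20) and analyticity,

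$$\tilde\sigma(M,b)-\sigma(M,b)=-\ell\Gamma=P_M(b)+O(|b|^r), \tag{30}$$

where $P_M$ is a homogeneous polynomial of degree $r-1$ on $E$, possibly zero.

### A.5 The leading term does not vanish

**Lemma A.1** *For almost every $M\in\mathcal M$, the polynomial $P_M$ is not identically zero.*

*Proof.* By A.2, the coefficients of $\beta\mapsto P_M(\beta-(u\cdot\beta)u)$ are analytic in $M$. By A.1, it suffices to find one $M$ with $P_M\ne0$.

Let $\mathcal U$ be the non-empty open cone of vectors $u\in\mathbb R^n_0$ with $u\cdot G^{-1/2}d_i>0$ for all $i$. We claim that, for any non-radial homogeneous polynomial $F$, there are unit vectors $u\in\mathcal U$ and $\theta\perp u$ with $\partial_uF(\theta)\ne0$.

If not, the polynomial

$$(u,\beta)\mapsto u\cdot\nabla F\big(|u|^2\beta-(u\cdot\beta)u\big)$$

vanishes on an open set, and so vanishes identically. Then all tangential derivatives of $F$ on the unit sphere are zero. This sphere is connected because $n\ge3$, so $F$ is constant on it and is radial. This proves the claim.

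For a unit vector $u\in\mathcal U$, take $\hat M=(1+\mu)uu^T-\mathrm{Id}$. The corresponding $M$ lies in $\mathcal M$ for all large $\mu$, and $N=\mathrm{Id}$. With $b=\rho\theta$, we have $Y=\rho\,\omega\,\theta$, where $\omega(t)=1-e^{-t}$. Put

$$L(\mu)=\ell[\omega^{r-1}]>0.$$

Suppose first that $r<k+m-2$. The second and third terms in (29) are then $O(\rho^r)$, so

$$P_M(\theta)=-R_u(\theta)L(\mu).$$

Since $R$ is not radial, the claim lets us choose $u$ and $\theta$ so that this is non-zero.

Now suppose that $r=k+m-2$, so that $\kappa\ne0$. Choose $u$ and $\theta$ with $H_u(\theta)\ne0$, and put

$$\eta(t)=\int_0^te^{-(t-\tau)}\omega(\tau)^{k-1}d\tau-\omega(t)^{k-1}.$$

Equations (27), (29) and (30), together with Euler's identity $\nabla H_u(\theta)\cdot\theta=(m-1)H_u(\theta)$, give

$$P_M(\theta)=-R_u(\theta)L(\mu)-\kappa H_u(\theta)J(\mu). \tag{31}$$

Here, for independent exponential variables $\tau_1,\tau_2$ of rate $\mu$,

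$$J(\mu)=\mathbb E\Big[\omega(\tau_1)^{k-2}\big\{\omega(\tau_1+\tau_2)^{m-1}-\omega(\tau_2)^{m-1}\big\}+(m-1)\,\omega(\tau_1)^{m-2}\eta(\tau_1)\Big].$$

The functions $L$ and $J$ are analytic on all of $(0,\infty)$, being powers of $\mu$ times Laplace integrals of bounded functions. We show that they are linearly independent.

As $t\to\infty$, $\omega(t)\to1$ and $\eta(t)\to0$. Hence $L(\mu)\to1$ and $J(\mu)\to0$ as $\mu\to0$. It remains to show that $J$ is not identically zero.

As $t\to0$, $\omega(t)\sim t$ and $\eta(t)\sim-t^{k-1}$. For all $t$, we have $0\le\omega(t)\le t$ and $|\eta(t)|\le t^{k-1}$. Let $T_1,T_2$ be independent exponential variables of rate 1. Dominated convergence gives

$$\begin{aligned}
\lim_{\mu\to\infty}\mu^{k+m-3}J(\mu)&=\mathbb E\Big[T_1^{k-2}\big\{(T_1+T_2)^{m-1}-T_2^{m-1}\big\}-(m-1)T_1^{k+m-3}\Big]\\
&=(m-1)!\sum_{i=1}^{m-1}\left[\frac{(k-2+i)!}{i!}-\frac{(k+m-3)!}{(m-1)!}\right].
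\end{aligned}$$

Since $k>2$, the ratio $(k-2+i)!/i!$ is strictly increasing in $i$. So the last summand is zero and all the others are negative. There is at least one other, because $m\ge3$. The limit is therefore negative, and $L$ and $J$ are linearly independent.

Since $\kappa H_u(\theta)\ne0$, the right-hand side of (31) is an analytic function of $\mu\in(0,\infty)$ that is not identically zero. It is therefore non-zero at arbitrarily large values of $\mu$, for which $M\in\mathcal M$. ∎

### A.6 Proof of Proposition 4.4 when $r\ge3$

Fix $M$ with $P_M\ne0$. In the coordinates $b+\sigma u$, the ball $B_\varepsilon$ becomes $\varepsilon\Omega$ for small $\varepsilon$, where $\Omega$ is a fixed ellipsoid centred at $0$. By (22), a point of $\varepsilon\Omega$ gives a separating game exactly when $\sigma$ lies strictly between $\sigma(M,b)$ and $\tilde\sigma(M,b)$.

Put $b=\varepsilon\beta$, with $\beta\in E$ bounded. By (21) and (30), the separating segment over $b$ lies within $O(\varepsilon^2)$ of $E$ and has length $\varepsilon^{r-1}|P_M(\beta)|+O(\varepsilon^r)$. For small $\varepsilon$, it lies wholly inside $\varepsilon\Omega$ if $\beta$ is interior to $\Omega$, and wholly outside if $\beta$ is exterior to $\Omega$. By dominated convergence, the separating set has volume

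$$\varepsilon^{(n-2)+(r-1)}\left(\int_{\Omega\cap E}|P_M(\beta)|\,d\beta+o(1)\right).$$

Dividing by $\varepsilon^{n-1}\operatorname{vol}\Omega$ gives (13), with

$$\chi(M)=\frac1{\operatorname{vol}\Omega}\int_{\Omega\cap E}|P_M(\beta)|\,d\beta>0 .$$

By Lemma A.1, this applies to almost every $M\in\mathcal M$. ∎
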